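# Approximating the Felsenthal and Felsenthal Owen indexes with a logistic law for weighted voting bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical limit theorems give conditions under which power in a large voting body is nearly proportional to weight. Proportionality fails for the Felsenthal index, which is based on winning coalitions of least size, and for the Felsenthal Owen index, its extension to games with a priori unions. This paper determines what takes its place. Consider any weighted voting game with $n$ players whose smallest winning coalitions have $c$ members. Its Felsenthal index lies within $\ell_1$ distance $2\sqrt{\ln(7n)/c}$ of $1/c$ times a logistic (Fermi–Dirac) function of weight, possibly degenerate. For $n\ge 2c\ge 2^{12}$, the worst-case error has order exactly $\min\{1,\sqrt{\ln n/c}\}$. Inside the unions, the Felsenthal Owen index is governed by the surplus of the winning coalition. If the union weights are finely spaced and the unions are not too large, this surplus is approximately exponential and the index has an explicit approximation. For random union weights with a regular density, and members who are not very light, the index approaches equal division among the heaviest unions and inside each of them. The logistic law is illustrated with the International Monetary Fund.

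**Keywords:** Weighted voting games, Power, Felsenthal index, A priori unions, Limit theorems.

## 1 Introduction

Anyone who assigns voting weights needs to know how weight will translate into power. Consider 1000 voters with weights $1,2,\ldots,1000$ who decide by simple majority. At least 294 of them are needed to win, and a winning coalition of that size contains at most six of the 607 lightest voters. Suppose that only such coalitions form and that their members share equally. Then those 607 voters hold about 37% of the votes and at most about 2% of the power. Power is far from proportional to weight, although the body is large and every voter is small.

This model of coalition formation defines the index of Felsenthal [7], later characterized by Freixas and Samaniego [8]. Mascareñas-Pazos, Lorenzo-Freire and Alonso-Meijide [15] combined it with the a priori unions of Owen [17] to obtain the *Felsenthal Owen index*. They computed both indexes for the International Monetary Fund (IMF), plotted them against the weights, and found large departures from proportionality. We ask which curve such plots follow.

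For other indexes the answer is a straight line, under suitable conditions. This was shown for the Shapley–Shubik index by Neyman [16], for special cases of the Banzhaf index by Lindner and Machover [14], and for the nucleolus by Kurz, Napel and Nohn [13]. Kurz [12] gives error bounds and impossibility results. We know of no corresponding result for indexes based on coalitions of least size.

In this paper we prove the following.

- In every weighted voting game with $n$ players and least size $c$, the Felsenthal index is within $2\sqrt{\ln(7n)/c}$ of a scaled, possibly degenerate, logistic function of weight (Theorem 3.1). For $n\ge2c\ge2^{12}$, no choice of logistic function improves the worst-case order (Theorem 3.2).
- With an error of the same order, where $c$ now counts unions, the Felsenthal Owen index factors into a logistic share for each union and an internal division determined by one common random surplus. If the union weights are finely spaced and the unions are not too large, the surplus can be replaced by an exponential variable (Theorem 3.4).
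- For random union weights with a regular density, we determine the parameters asymptotically for most quotas. If the members of the heaviest unions are not very light, their individual weights become irrelevant (Theorem 3.5).

Several of the ideas are borrowed. The logistic function is the Fermi–Dirac distribution of statistical mechanics. Maximum entropy estimates for counting problems were developed by Barvinok and Hartigan [1], and the passage from a count to marginal probabilities follows Csiszár [4]. For consecutive integer weights, coalitions of least size correspond to integer partitions. The constants in Theorem 3.5 are accordingly those of Hardy and Ramanujan [9] and of Vershik's limit shape [19].

The closest recent results concern knapsack solutions with no constraint on their size. Jin, Park and Saha [11] show that exponential tilting estimates their number within a factor $4n$, and deduce that their uniform distribution is dominated by a product measure. Chen, Ma, Mao and Zhang [2, Lemma 2.2] prove a similar bound by combining a balanced tilt with the Efron–Stein inequality. Related entropy estimates for threshold functions appear in [18]. Our counting step also uses a balanced tilt, but it must keep the size of the coalition fixed. It loses a factor $156\,c(n-c)$, which is optimal up to the constant for all $1\le c<n$.

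Section 2 introduces the indexes and the logistic profile. Section 3 contains the approximations, and Section 4 compares the first of them with the IMF data. After some concluding comments, the Appendix proves the optimality statements.

## 2 Preliminaries

### 2.1 Weighted voting games

Let $N=\{1,\ldots,n\}$ be a set of *players*. For $y\in\mathbb R^N$ and $S\subseteq N$, write $y(S)=\sum_{i\in S}y_i$. A *weighted voting game* $[q;w_1,\ldots,w_n]$ has positive weights and a quota $0<q\le w(N)$. Its set of *winning coalitions* is $W=\{S\subseteq N\mid w(S)\ge q\}$.

We denote by $c$ the least size of a winning coalition and by $W^{ls}$ the set of winning coalitions of that size. Let $z$ be the $c$-th largest weight. The *slack* $s$ is the sum of the $c$ largest weights minus $q$, so that $0\le s<z$.

#### 2.1.1 The Felsenthal power index

The *Felsenthal power index* [7] is
$$\psi_i=\frac{x_i}{c},\qquad\text{where}\qquad x_i=\frac{|\{S\in W^{ls}\mid i\in S\}|}{|W^{ls}|}.$$
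Thus $x_i$ is the probability that $i$ belongs to a uniformly chosen member of $W^{ls}$, and $x(N)=c$. If $w_i\ge w_j$, replacing $j$ by $i$ shows that $x_i\ge x_j$.

#### 2.1.2 The logistic profile

Let $\Lambda(\theta)=1/(1+e^{-\theta})$ and $h(t)=-t\ln t-(1-t)\ln(1-t)$, with $0\ln 0=0$. The *logistic profile* of $[q;w]$ is the unique vector $p$ that maximizes $\sum_i h(y_i)$ subject to
$$y\in[0,1]^N,\qquad y(N)=c,\qquad \sum_i w_iy_i\ge q .$$
We denote the maximum by $H$. We call $[q;w]$ *regular* if $q>c\,w(N)/n$ and $s>0$. For $y\in[0,1]^N$, let $Q_y$ be the law of the random coalition that contains each player $i$ independently with probability $y_i$.

**Lemma 2.1.** *In a regular game, $p$ is the unique vector of the form*
$$p_i=\Lambda\Big(\frac{w_i-\mu}{T}\Big),\quad T>0,\qquad\text{with}\qquad \sum_ip_i=c,\quad \sum_iw_ip_i=q,\tag{1}$$
*and every coalition $S$ of size $c$ satisfies*
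$$Q_p(S)=\exp\Big(-H+\frac{w(S)-q}{T}\Big).\tag{2}$$
*In any other game, either $p$ is constant, or it equals $1$ for weights above $z$, $0$ for weights below $z$, and a constant for weights equal to $z$. In all cases, $Q_p(S)\ge e^{-H}$ for every $S\in W^{ls}$.*

*Proof.* If $q\le c\,w(N)/n$, the constant vector $c/n$ is feasible, and it is optimal by concavity. If $s=0$, the constraints force the values $1$ and $0$ above and below $z$, and concavity makes $p$ constant on the remaining players. In both cases, substitution gives $Q_p(S)=e^{-H}$ for $S\in W^{ls}$.

In a regular game, some feasible point of $(0,1)^N$ satisfies the weight constraint strictly. Since $h'$ is infinite at $0$ and $1$, we have $p\in(0,1)^N$. The Karush–Kuhn–Tucker conditions, which are necessary and sufficient here, give $p_i=\Lambda(\beta w_i-\alpha)$ with $\beta\ge0$. The constant vector is infeasible, so $\beta>0$ and the weight constraint is tight. This is (1). Finally, for $|S|=c$,
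$$\ln Q_p(S)+H=\sum_i(\mathbf 1_{i\in S}-p_i)\ln\frac{p_i}{1-p_i}=\frac{w(S)-q}{T}.\qquad\square$$

We call $\mu$ the *threshold weight* and $T$ the *temperature*. The logistic curve passes from nearly $0$ to nearly $1$ in a window around $\mu$ whose width is of order $T$.

### 2.2 Weighted voting games with a priori unions

Let $P=\{P_1,\ldots,P_u\}$ be a partition of $N$ into *a priori unions*, and put $U=\{1,\ldots,u\}$ and $\omega_k=w(P_k)$. The *quotient game* $(U,\overline W)$ is $[q;\omega_1,\ldots,\omega_u]$. Whenever unions are present, the symbols $c,z,s,x,p,H,\mu,T$ refer to the quotient game.

The *surplus* of $R\in\overline W^{ls}$ is $\sigma=\omega(R)-q$. It satisfies $0\le\sigma\le s$, and $\sigma<\omega_k$ for all $k\in R$. In the *internal game* of $k\in R$, a coalition $S\subseteq P_k$ wins if it wins together with the other unions of $R$. This is the game $[\omega_k-\sigma;(w_i)_{i\in P_k}]$.

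#### 2.2.1 The Felsenthal Owen power index

For $0\le t<\omega_k$, let $g_k(t)\in\mathbb R^{P_k}$ be the Felsenthal index of $[\omega_k-t;(w_i)_{i\in P_k}]$. For $t\ge\omega_k$, let $g_k(t)$ be equal division. Note that $g_k(t)$ is also equal division when $t$ is smaller than every weight in $P_k$.

Let $R$ be uniform on $\overline W^{ls}$. The *Felsenthal Owen power index* $\Psi$ of [15] assigns to the members of $P_k$ the vector
$$\Psi^k=\frac1c\,\mathbb E\big[\mathbf 1_{k\in R}\;g_k(\sigma)\big].\tag{3}$$

**Example 2.2.** For a union with weights $(3,2,1)$, the values of $g_k$ on the intervals $[0,1),[1,2),\ldots,[5,6)$ are
$$(\tfrac13,\tfrac13,\tfrac13),\quad(\tfrac12,\tfrac12,0),\quad(\tfrac12,\tfrac14,\tfrac14),\quad(1,0,0),\quad(\tfrac12,\tfrac12,0),\quad(\tfrac13,\tfrac13,\tfrac13).$$
A member's share is therefore neither continuous nor monotone in the surplus.

### 2.3 Auxiliary results

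For $y,p\in[0,1]^N$, put
$$D(y\|p)=\sum_i\Big(y_i\ln\frac{y_i}{p_i}+(1-y_i)\ln\frac{1-y_i}{1-p_i}\Big).$$
Two coalitions of equal size are *adjacent* if one is obtained from the other by replacing one player. We use the following known facts.

**(F1)** A sum of independent Bernoulli variables with integer mean $c$ has its largest probability at $c$ (Darroch [5]).

**(F2)** An integer-valued random variable with variance $v$ takes some value with probability at least $(1+12v)^{-1/2}$. Indeed, if $\lambda$ is its largest probability, adding an independent uniform variable on $[0,1]$ gives a density bounded by $\lambda$. The variance $v+1/12$ of this density is at least $1/(12\lambda^2)$.

**(F3)** Let $\mathcal F$ be the family of $d$-subsets of a $2d$-set, and let $\mathcal B\subseteq\mathcal F$. The number of adjacent pairs in $\mathcal B\times(\mathcal F\setminus\mathcal B)$ is at least
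$$2d\,|\mathcal B||\mathcal F\setminus\mathcal B|/|\mathcal F|\;\ge\; d\min\{|\mathcal B|,|\mathcal F\setminus\mathcal B|\}.$$
This holds because the Laplacian of the adjacency graph has spectral gap $2d$ (Diaconis and Shahshahani [6]).

**(F4)** If $y(N)=p(N)=c$, then $\|y-p\|_1^2\le2c\,D(y\|p)$. This is Pinsker's inequality for $y/c$ and $p/c$, since the second terms in $D$ have a nonnegative sum by the log-sum inequality [3].

**(F5)** An average of $r$ independent Bernoulli variables differs from its mean by more than $\eta$ with probability at most $2e^{-2r\eta^2}$ (Hoeffding [10]).

## 3 The approximations

The Felsenthal Owen index describes bargaining at two levels, and we give one approximation for each. The first concerns games without unions. Applied to the quotient game, it also describes the total power $x_k/c$ of each union. The second concerns the members of the unions.

### 3.1 First approximation

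The first approximation needs no assumption on the weights or the quota.

**Theorem 3.1.** *Every weighted voting game satisfies*
$$D(c\psi\,\|\,p)\le2\ln(7n)\qquad\text{and}\qquad\Big\|\psi-\frac pc\Big\|_1\le2\sqrt{\frac{\ln(7n)}{c}}.$$
*Moreover, if $c<n$, then*
$$\frac{e^H}{156\,c(n-c)}\le|W^{ls}|\le e^H.\tag{4}$$

*Proof.* If $c=n$, then $x=p$, $H=0$ and $|W^{ls}|=1$. Assume $c<n$, write $\mathcal A=W^{ls}$, and let $\Omega$ be the family of all coalitions of size $c$.

**Counting.** The upper bound in (4) holds because $1\ge Q_p(\mathcal A)\ge|\mathcal A|e^{-H}$.

For the lower bound, given $\beta\ge0$, choose $\alpha$ so that the numbers $r_i=\Lambda(\beta w_i-\alpha)$ sum to $c$. Put $Q=Q_r$, $v=\sum_ir_i(1-r_i)$ and $\lambda=Q(\Omega)$. By (F1) and (F2),
$$\lambda^2\ge\frac1{1+12v}.\tag{5}$$
For $S\in\Omega$ we have $Q(S)=\exp(\beta(w(S)-q)-\Gamma)$, where
$$\Gamma=\sum_i\ln(1+e^{\beta w_i-\alpha})+\alpha c-\beta q.$$
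Apply the inequality $h(t)\le\ln(1+e^\theta)-\theta t$ with $t=p_i$ and $\theta=\beta w_i-\alpha$. Summing over $i$ gives $H\le\Gamma$. Hence $Q(S)\le e^{-H}$ for all $S\in\Omega\setminus\mathcal A$, and for all $S\in\Omega$ if $\beta=0$.

If $|\mathcal A|\ge|\Omega|/2$, take $\beta=0$. Then $\lambda\le2|\mathcal A|e^{-H}$ and $v=c(n-c)/n$, so (4) follows from (5).

Otherwise, consider the ratio
$$\frac{Q(\mathcal A)}{Q(\Omega)}=\frac{\sum_{S\in\mathcal A}e^{\beta w(S)}}{\sum_{S\in\Omega}e^{\beta w(S)}}.$$
It is continuous in $\beta$ and smaller than $1/2$ at $\beta=0$. It tends to $1$ as $\beta\to\infty$, since the heaviest members of $\Omega$ win. Fix $\beta$ so that it equals $1/2$. Then
$$\frac{\lambda^2}{4}=\sum_{S\in\mathcal A}\ \sum_{S'\in\Omega\setminus\mathcal A}Q(S)Q(S').\tag{6}$$

Group the terms of (6) according to $C=S\cap S'$ and $E=S\triangle S'$, and write $|E|=2d$. The family $\mathcal F=\{S\in\Omega\mid C\subseteq S\subseteq C\cup E\}$ is a copy of the family in (F3). The product $Q(S)Q(S\triangle E)$ has the same value for all $S\in\mathcal F$.

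The group has at most $\min\{|\mathcal F\cap\mathcal A|,|\mathcal F\setminus\mathcal A|\}$ terms. By (F3), its sum is therefore at most the sum of $Q(Z)Q(Z\triangle E)/d$ over the adjacent pairs $(Y,Z)$ with $Y\in\mathcal F\cap\mathcal A$ and $Z\in\mathcal F\setminus\mathcal A$. The coalitions $Z$ and $Z'=Z\triangle E$ determine the group. Adding over the groups gives
$$\frac{\lambda^2}{4}\le\sum_{\substack{Y\in\mathcal A,\ Z\in\Omega\setminus\mathcal A\\ \text{adjacent}}}Q(Z)\sum_{Z'\in\Omega\setminus\{Z\}}\frac{2\,Q(Z')}{|Z\triangle Z'|}.\tag{7}$$

Fix $Z$, let $X$ have law $Q$, and put $\xi=|Z\triangle X|$. This is a sum of independent Bernoulli variables with means $r_i$ or $1-r_i$, so $\mathbb E\xi\ge v$. Since $2/j\le3/(1+j)$ for $j\ge2$, the inner sum in (7) is at most
$$3\,\mathbb E\frac1{1+\xi}=3\int_0^1\mathbb E\,t^\xi\,dt\le3\int_0^1e^{-v(1-t)}dt\le3\min\{1,1/v\}.$$
The outer sum has at most $c(n-c)|\mathcal A|$ terms, and $Q(Z)\le e^{-H}$ in each of them. Together with (5), this yields
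$$e^H\le12\,c(n-c)\,|\mathcal A|\,(1+12v)\min\{1,1/v\}\le156\,c(n-c)\,|\mathcal A|.$$
This proves (4). In particular, every game, including those with $c=n$, satisfies
$$e^H\le(7n)^2\,|W^{ls}|.\tag{8}$$

**Approximation.** For a nonempty family $\mathcal B\subseteq W^{ls}$, let $x^{\mathcal B}_i$ be the proportion of its members that contain $i$. The average of $-\ln Q_p(S)$ over $\mathcal B$ equals $D(x^{\mathcal B}\|p)+\sum_ih(x^{\mathcal B}_i)$. By Lemma 2.1, it is at most $H$. Subadditivity of entropy gives $\sum_ih(x_i^{\mathcal B})\ge\ln|\mathcal B|$. Hence
$$D(x^{\mathcal B}\|p)\le H-\ln|\mathcal B|.\tag{9}$$
Taking $\mathcal B=W^{ls}$ and using (8) and (F4) completes the proof. $\square$

Each summand of $D(x\|p)$ is at least $2(x_i-p_i)^2$. Consequently, $|c\psi_i-p_i|\le\varepsilon$ holds for all but $\ln(7n)/\varepsilon^2$ players.

The next theorem, proved in the Appendix, shows that the order of the error cannot be improved, even if the logistic curve is fitted to the index afterwards.

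**Theorem 3.2.** *For all $c\ge2^{11}$ and $n\ge2c$, there is a weighted voting game with $n$ players and least size $c$ such that, for all real $\alpha$ and $\beta$,*
$$\sum_i\Big|\psi_i-\frac{\Lambda(\beta w_i-\alpha)}{c}\Big|\ge\frac1{160}\min\Big\{1,\sqrt{\frac{\ln n}{c}}\Big\}.$$

In this range, the worst-case error therefore tends to zero if and only if $c/\ln n\to\infty$.

### 3.2 Second approximation

By (3), the power of a member depends on whether its union belongs to $R$ and on the surplus of $R$. We show that these two factors can be separated, and then identify the law of the surplus. The first task is to control the oscillations seen in Example 2.2.

**Lemma 3.3.** *The function $g_k$ is a right-continuous step function on $[0,\infty)$, and the $\ell_1$ norms of its jumps add up to at most $2|P_k|^2$.*

*Proof.* Let $m=|P_k|$. For $t<\omega_k$, a coalition $S\subseteq P_k$ wins exactly when $t\ge w(P_k\setminus S)$. This gives the first assertion.

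The least size is nonincreasing in $t$, so it changes at most $m-1$ times. These changes and the possible jump at $\omega_k$ contribute at most $2m$.

While the least size equals $j$, the family of winning coalitions of that size can only grow. When it grows from $a$ to $b$ members, its uniform distribution moves by $2(1-a/b)\le2\ln(b/a)$ in $\ell_1$. The vector $g_k$ is the corresponding average of the probability vectors $\mathbf 1_S/j$, so it moves by no more. These jumps contribute at most $2\ln\binom mj\le2(m-1)$ for each $j$. The total is at most $2m+2m(m-1)$. $\square$

The *mesh* $\gamma$ of a game with a priori unions is the greatest length of an open subinterval of $[0,1]$ that contains none of $p_1,\ldots,p_u$. A small mesh means that the union weights near $\mu$ are finely spaced on the scale $T$. If the quotient game is regular, put
$$G_k=\frac1T\int_0^\infty g_k(t)\,e^{-t/T}\,dt.$$
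This vector depends only on $T$ and on the weights inside $P_k$.

**Theorem 3.4.** *Consider a weighted voting game with $n$ players and $u$ a priori unions.*

*(i) Without further assumptions,*
$$\sum_{k\in U}\Big\|\Psi^k-\frac{p_k}{c}\,\mathbb E\,g_k(\sigma)\Big\|_1\le4\sqrt{\frac{\ln(7n)}{c}}.$$

*(ii) If the quotient game is regular and every union has at most $m$ members, then both*
$$\sum_{k\in U}\Big\|\Psi^k-\frac{p_k}{c}\,G_k\Big\|_1\qquad\text{and}\qquad\max_{k\in U}\big\|c\Psi^k-p_kG_k\big\|_1$$
*are at most $110\,m^2\big(\gamma\ln(7u)\big)^{1/3}$.*

When the bound in (ii) is small, the rest of the voting body affects the members of a union only through $c$, $\mu$ and $T$, up to that error.

*Proof.*

**Factorization.** Let $V(t)$ be the sum of the $\ell_1$ norms of the jumps of $g_1,\ldots,g_u$ in $(0,t]$. By Lemma 3.3, $V(t)\le2n^2$. Partition $\overline W^{ls}$ into classes $\mathcal B_j$ according to the value of $\lfloor V(\sigma)\rfloor$. There are at most $3n^2$ nonempty classes. Let $a_j=\Pr(R\in\mathcal B_j)$, and let $t_j$ be the surplus of some member of $\mathcal B_j$.

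On $\mathcal B_j$ we have $\sum_k\|g_k(\sigma)-g_k(t_j)\|_1\le1$. Therefore
$$\sum_k\big\|\mathbb E[(\mathbf 1_{k\in R}-p_k)\,g_k(\sigma)]\big\|_1\le1+\sum_ja_j\|x^{\mathcal B_j}-p\|_1.\tag{10}$$
By (8) and (9), applied to the quotient game,
$$\sum_ja_jD(x^{\mathcal B_j}\|p)\le2\ln(7u)+\sum_ja_j\ln\frac1{a_j}\le2\ln(7u)+\ln(3n^2)\le4\ln(7n).$$
By (F4) and Jensen's inequality, the right side of (10) is at most $1+\sqrt{8c\ln(7n)}$. Dividing by $c$ proves (i).

**Exponential surplus.** Put $\eta=(4\gamma\ln(7u))^{1/3}$. It suffices to bound both quantities in (ii) by $69m^2\eta$. Both are at most $2$, so we may assume $\eta\le1/8$. Since $\gamma\ge1/(u+1)$, we then have $\eta\ge\eta^3\ge4\gamma\ge2/u$. Fix $k\in U$.

*Step 1: concentration.* By Lemma 2.1 and (8), every family $\mathcal E$ of subsets of $U$ satisfies
$$\Pr(R\in\mathcal E)\le(7u)^2\,Q_p(\mathcal E).\tag{11}$$
Given an open interval of length $\eta$ in $[0,1]$, its *block* is the set $I$ of unions $l\ne k$ with $p_l$ in the interval. By the definition of the mesh, $|I|\ge\eta/\gamma-2\ge\eta/(2\gamma)$. Put $Z_I=|R\cap I|/|I|$. If $y$ is either endpoint of the interval, (F5) and (11) give
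$$\Pr(|Z_I-y|>2\eta)\le2(7u)^2e^{-\eta^3/\gamma}=\frac2{49u^2}\le\frac{\eta}{49u}.\tag{12}$$

Suppose $p_k\le1-\eta$, and let $I$ be the block of $(p_k,p_k+\eta)$. Its unions are heavier than $k$, so $x_k\le\mathbb EZ_I\le p_k+3\eta$. The bound $x_k\le p_k+3\eta$ is trivial if $p_k>1-\eta$. The symmetric argument gives
$$|x_k-p_k|\le3\eta.\tag{13}$$

*Step 2: exchanges.* For $t>0$, let $F(t)=\Pr(k\in R,\ \sigma\ge tT)$. We claim that
$$|F(t)-x_ke^{-t}|\le32\eta x_k+\eta/u.\tag{14}$$
Put $y=\Lambda(-t)<1/2$, so that $y/(1-y)=e^{-t}$, and put $\delta=4\eta x_k+2\eta/(49u)$.

Consider first the lower bound on $F(t)$. It is trivial if $y<\eta$, because then $e^{-t}\le2\eta$. Otherwise, let $I$ and $J$ be the blocks of $(y-\eta,y)$ and $(\frac12,\frac12+\eta)$. For $a\in I$ and $b\in J$, equation (1) gives $\omega_b-\omega_a>tT$.

Replacing $a\in I\cap R$ by $b\in J\setminus R$ therefore produces a coalition $R'\in\overline W^{ls}$ with surplus at least $tT$. The map $(R,a,b)\mapsto(R',a,b)$ is injective and does not affect the membership of $k$. Counting triples gives
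$$\mathbb E\big[Z_I(1-Z_J)\,\mathbf 1_{k\in R}\big]\le\mathbb E\big[(1-Z_I)Z_J\,\mathbf 1_{k\in R,\ \sigma\ge tT}\big].\tag{15}$$
By (12), replacing $Z_I$ by $y$ and $Z_J$ by $1/2$ changes each side by at most $\delta$. Hence $yx_k/2\le(1-y)F(t)/2+2\delta$, and so $F(t)\ge x_ke^{-t}-8\delta$.

The upper bound on $F(t)$ is trivial if $y>\frac12-2\eta$, because then $e^{-t}\ge1-8\eta$. Otherwise, let $I$ and $J$ be the disjoint blocks of $(y,y+\eta)$ and $(\frac12-\eta,\frac12)$. Now $\omega_b-\omega_a<tT$ for $a\in I$ and $b\in J$. A coalition with surplus at least $tT$ thus remains winning when $b$ is replaced by $a$. This proves (15) with the inequality reversed, and the same calculation gives $F(t)\le x_ke^{-t}+8\delta$. Claim (14) follows.

*Step 3: integration.* Write $g_k(t)=g_k(0)+\sum_j\Delta_j\mathbf 1_{t\ge\tau_j}$, with all $\tau_j>0$. By (3),
$$c\Psi^k-x_kG_k=\sum_j\Delta_j\big(F(\tau_j/T)-x_ke^{-\tau_j/T}\big).$$
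Lemma 3.3 and (14) imply
$$\|c\Psi^k-x_kG_k\|_1\le2m^2(32\eta x_k+\eta/u).\tag{16}$$
Together with (13), this bounds the maximum in (ii) by $69m^2\eta$.

Adding (16) over $k$ bounds the sum in (ii) by $66m^2\eta+\|x-p\|_1/c$. At least $1/(2\gamma)-1\ge1/(4\gamma)$ of the numbers $p_l$ exceed $1/2$, so $c\ge1/(8\gamma)$. Theorem 3.1 then gives $\|x-p\|_1/c\le2\sqrt{2\eta^3}\le3\eta$, which completes the proof. $\square$

### 3.3 Large bodies with random weights

Let $\omega_1,\omega_2,\ldots$ be independent positive random variables with finite mean and a common bounded density $f$. Assume that $f$ is continuous and positive on an open interval and vanishes outside it. For each $u$, consider any game whose unions have weights $\omega_1,\ldots,\omega_u$, and assume that $q/\omega(U)\to\rho\in(0,1)$. Define $z_0$ by
$$\int_{z_0}^\infty tf(t)\,dt=\rho\int_0^\infty tf(t)\,dt.$$
Let $R_0$ be the set of the $c$ heaviest unions. Let $\Psi^{eq}$ give $1/(c|P_k|)$ to each member of $P_k$ for $k\in R_0$, and $0$ to all other players.

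**Theorem 3.5.** *With probability one, every such sequence of games has the following properties as $u\to\infty$.*

*(i) Along the values of $u$ for which $s\ge u^{-1/2}$, the quotient game is eventually regular, $\gamma=O(u^{-1/4}\ln^2u)$, and*
$$T\sim\frac1\pi\sqrt{\frac{6s}{uf(z_0)}},\qquad\mu=z+o(T),\qquad\ln|\overline W^{ls}|\sim\pi\sqrt{\frac{2s\,uf(z_0)}{3}}.$$

*(ii) If every member of a union in $R_0$ has weight at least $u^{-1/2}\ln^2u$, then $\|\Psi-\Psi^{eq}\|_1=O(u^{-1/2})$, whatever the slack.*

As the quota rises, the slack repeatedly falls from $z$ to $0$ at unit speed. The condition in (i) therefore excludes only a proportion $O(u^{-1/2})$ of the quotas near $\rho\,\omega(U)$. For the others, the error in Theorem 3.4(ii) is $O(m^2u^{-1/12}\ln u)$, however light the members are.

*Proof.* By the strong law of large numbers, the unions heavier than $t$ eventually form a winning coalition if $t<z_0$, and a losing one if $t>z_0$. Hence $z\to z_0$, the ratio $c/u$ has a positive limit, and $s<z$ is bounded.

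Cut $(0,\infty)$ into $\lfloor u/\ln^2u\rfloor$ intervals of equal probability. By Chernoff's bound and the Borel–Cantelli lemma, almost surely all of them contain $(1+o(1))\ln^2u$ weights. Thus, uniformly over all intervals $I$,
$$|\{k\in U\mid\omega_k\in I\}|=(1+o(1))\,u\int_If+O(\ln^2u).\tag{17}$$
The rest of the argument is deterministic.

**Parameters.** Let $T_0$ be the expression claimed for $T$. Put $K=uf(z_0)T_0$ and $y_k=(\omega_k-z)/T_0$. Then $T_0=O(u^{-1/2})$, the number $K$ is at least a constant times $u^{1/4}$, and $s/T_0=K\pi^2/6$.

By (17), each fixed bounded interval $I$ contains $(|I|+o(1))K$ of the points $y_k$. Since $f$ is bounded, every unit interval contains $O(K)$ of them, uniformly.

For $a\in\mathbb R$ and $b>0$, consider the convex function
$$\Gamma(a,b)=\sum_{k\in R_0}\ln(1+e^{a-by_k})+\sum_{k\notin R_0}\ln(1+e^{by_k-a})+\frac{bs}{T_0}.$$
The summands decay exponentially in $|y_k|$, so
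$$\frac{\Gamma(a,b)}K\longrightarrow\frac1b\int_0^\infty\big[\ln(1+e^{a-y})+\ln(1+e^{-a-y})\big]dy+\frac{\pi^2b}6=\frac{a^2}{2b}+\frac{\pi^2}6\Big(b+\frac1b\Big).$$
Here we used that the integral equals $\pi^2/6$ at $a=0$ and has derivative $a$.

The limit has its unique minimum, $\pi^2/3$, at $(0,1)$. Pointwise convergence of convex functions on an open set is locally uniform. Hence $\Gamma$ eventually has a minimizer $(a,b)\to(0,1)$, with minimum value $(1+o(1))K\pi^2/3$.

The equations $\partial_a\Gamma=\partial_b\Gamma=0$ say that the vector with entries $\Lambda(by_k-a)$ satisfies (1). Since $b>0$ and the weights are distinct, they imply $q>c\,\omega(U)/u$. The quotient game is thus regular, with $T=T_0/b$ and $\mu=z+aT$. By (2), the minimum value is $-\ln Q_p(R_0)+s/T=H$. The three asymptotic formulas follow, the last one by (4).

By (17), consecutive weights in a small fixed neighbourhood of $z_0$ differ by $O(\ln^2u/u)$. The corresponding values of $p$ differ by $O(\ln^2u/K)$. Their extreme values are within $e^{-\kappa\sqrt u}$ of $0$ and $1$, for some constant $\kappa>0$. This gives the bound on $\gamma$.

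**Equal division.** For any slack,
$$\sum_k|\omega_k-z|\,|\mathbf 1_{k\in R_0}-x_k|=\omega(R_0)-\mathbb E\,\omega(R)\le s.$$
By (17), only $O(\sqrt u)$ unions have $|\omega_k-z|\le u^{-1/2}$. It follows that $\|x-\mathbf 1_{R_0}\|_1=O(\sqrt u)$.

Put $\tau=u^{-1/2}\ln^2u$. If $\sigma<\tau$, then $g_k(\sigma)$ is equal division for every $k\in R_0$. Hence (3) gives
$$\|\Psi-\Psi^{eq}\|_1\le\frac{\|x-\mathbf 1_{R_0}\|_1}{c}+2\Pr(\sigma\ge\tau).$$
If $s<u^{-1/2}$, the last probability is zero for large $u$. Otherwise, (2) shows that at most $e^{H-\tau/T}$ members of $\overline W^{ls}$ have surplus at least $\tau$. By (8), $\Pr(\sigma\ge\tau)\le(7u)^2e^{-\tau/T}$. Since $T=O(u^{-1/2})$, this decays faster than any power of $u$. $\square$

## 4 Application example: The International Monetary Fund

The Online Resource Section of [15] lists the weights and indexes of 188 IMF members. We take the weights exactly as printed there and consider the Board of Governors under the 85% quota, which has the largest value of $c$ among the three quotas tabulated.

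In this game $q\approx4{,}101{,}000$, $c=44$ and $s\approx18{,}670$. Solving (1) numerically gives $\mu\approx19{,}660$ and $T\approx2{,}570$. These two numbers are obtained from the weights and the quota, with no fitting to the index. Table 1 compares the resulting approximation with the published values for ten countries spread across the transition.

| Country | Weight | $\psi_i$, from [15] | $p_i/c$ |
|---|---:|---:|---:|
| Argentina | 33,325 | 0.0227 | 0.0226 |
| Nigeria | 25,997 | 0.0211 | 0.0209 |
| Czechia | 23,254 | 0.0183 | 0.0182 |
| Ukraine | 21,570 | 0.0155 | 0.0154 |
| Romania | 19,566 | 0.0113 | 0.0112 |
| Iraq | 18,090 | 0.0082 | 0.0080 |
| Libya | 17,184 | 0.0065 | 0.0063 |
| Luxembourg | 14,670 | 0.0031 | 0.0029 |
| Bulgaria | 10,415 | 0.0006 | 0.0006 |
| Guatemala | 5,738 | 0.0001 | 0.0001 |

*Table 1: The Felsenthal index and its logistic approximation under the 85% quota.*

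Additional votes matter only within a few multiples of $T$ from $\mu$. The United States has about 25 times the weight of Argentina, yet both lie on the upper plateau and have the same index to four decimals.

The agreement is much closer than Theorem 3.1 guarantees, since its $\ell_1$ bound is about $0.81$ here. The table is thus an illustration and not a consequence of the theorem. The Executive Board, with 25 constituencies, is too small for the bounds of Theorem 3.4 to be informative.

## Conclusion

When only winning coalitions of least size form, and that size is large compared with $\ln n$, power is approximately a logistic function of weight. This holds for arbitrary weights and quotas. If the players form unions of moderate size with finely spaced weights, the temperature of the same curve also determines how each union divides its power.

In the random model of Section 3.3, the temperature tends to zero. Under the conditions of Theorem 3.5(ii), the distribution of power is then determined, up to a vanishing error, by which unions are the heaviest and by how many members they have.

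The results have limitations. The constants have not been optimized, and we do not claim that the exponent $1/3$ or the factor $m^2$ in Theorem 3.4(ii) is sharp. The proofs also use a single system of weights, so they do not cover double majority rules.

## Appendix

*Proof of Theorem 3.2.*

**Construction.** Put
$$r=\lfloor c/4\rfloor,\qquad j=\Big\lfloor\min\Big\{\frac r4,\frac{\sqrt{r\ln n}}8\Big\}\Big\rfloor,\qquad a=c-2r+j,\qquad b=\Big\lfloor\frac{n-a}2\Big\rfloor.$$
The assumptions imply $j\ge8$ and $j\ge\frac1{40}\min\{c,\sqrt{c\ln n}\}$. They also give $2b-2r\ge n-c-j-1\ge n/4$, and hence $b\ge2r$.

Let $M=c+1$ and $\varepsilon=n^{-2}$. The game has three classes of players:

- a class $A$ of $a$ players of weight $M+1$;
- a class $B_1$ of $b$ players of weight $M$;
- a class $B_2$ of $b$ players of weight $M+\varepsilon$.

If one player is left over, that player has weight $1$. The quota is $q=cM+a-j+\varepsilon(r+j)$.

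A coalition with at most $c-1$ players from the three classes weighs at most $cM-1$ and loses. Consider a coalition of $c$ players from these classes that omits exactly $l$ members of $A$. It wins if $l<j$ and loses if $l>j$. If $l=j$, it has $2r$ members in $B_1\cup B_2$, and it wins exactly when at least $r+j$ of them belong to $B_2$. In particular, the least size is $c$.

**The index.** The number of these coalitions with a given $l$ is $N_l=\binom al\binom{2b}{2r-j+l}$. For $1\le l\le j$,
$$\frac{N_{l-1}}{N_l}=\frac{l}{a-l+1}\cdot\frac{2r-j+l}{2b-2r+j-l+1}\le\frac{j}{2b-2r}\le\frac{4j}n\le\frac12.$$
Thus $\sum_{l<j}N_l\le8jN_j/n$.

Among the coalitions with $l=j$, the proportion with exactly $r+i$ members in $B_2$ is
$$\lambda_i=\binom b{r+i}\binom b{r-i}\Big/\binom{2b}{2r}.$$
This hypergeometric law has mode $i=0$ and variance at most $r/2$. By (F2), $\lambda_0\ge(1+6r)^{-1/2}\ge n^{-1/2}$. Since $b\ge2r$, for $0\le i\le r/2$ we have
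$$\frac{\lambda_{i+1}}{\lambda_i}=\frac{b-r-i}{b-r+i+1}\cdot\frac{r-i}{r+i+1}\ge\Big(\frac{r-i}{r+i+1}\Big)^2\ge e^{-4(2i+1)/r}.$$
Therefore $\lambda_i\ge n^{-1/2}e^{-4i^2/r}\ge n^{-3/4}$ for $j\le i\le2j$. The number of winning coalitions with $l=j$ is then at least $jn^{-3/4}N_j$. As $n\ge2^{12}$, this is at least $8jN_j/n$.

So at least half of the members of $W^{ls}$ have $l=j$. Each of these has at least $2j$ more members in $B_2$ than in $B_1$. The family with $l<j$ is symmetric in $B_1$ and $B_2$. It follows that
$$x(A)\le a-j/2,\qquad x(B_2)-x(B_1)\ge j.\tag{18}$$

**Distance from logistic functions.** Let $y_i=\Lambda(\beta w_i-\alpha)$, and denote its values on the three classes by $y_A$, $y_{B_1}$ and $y_{B_2}$. Suppose that $\|x-y\|_1<j/4$. Then (18) gives $1-y_A\ge1/n$ and $y_{B_2}-y_{B_1}\ge1/n$.

Since $0<\Lambda'\le1/4$, the second inequality forces $\beta\varepsilon\ge4/n$, that is, $\beta\ge4n$. On the other hand,
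$$\beta(1-\varepsilon)=\ln\frac{y_A}{1-y_A}-\ln\frac{y_{B_2}}{1-y_{B_2}}\le2\ln n.$$
This is a contradiction. Hence $\|\psi-y/c\|_1\ge j/(4c)$, and the lower bound on $j$ completes the proof. $\square$

**Remark A.1.** The following examples concern the other bounds and assumptions.

- *The factor $c(n-c)$ in (4) is necessary for all $1\le c<n$.* Take $c$ players of weight $2$, $n-c$ players of weight $1$, and quota $2c-s$ with $0<s<1$. Then $|W^{ls}|=1$. The vector equal to $1-s/c$ on the first class and $s/(n-c)$ on the second is feasible, so $e^H\ge(c(n-c))^s$. Now let $s\to1$.

- *The order of the bound in Theorem 3.4(i) is optimal in the sense of Theorem 3.2.* If all unions are singletons, its left side is $\|\psi-p/c\|_1$. Theorem 3.2 applies, because $p$ is a logistic vector or a limit of such vectors.

- *Without an assumption such as a small mesh, the profile does not determine the division inside the unions.* Let every union have two members, of weights $2$ and $1$. The quotas $3c-\frac12$ and $3c-\frac32$ give the same quotient game and the same constant profile. Every union divides its power as $(\frac12,\frac12)$ under the first quota and as $(1,0)$ under the second.

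## References

[1] A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics*, 45:252–289, 2010.

[2] L. Chen, B. Ma, Y. Mao, and G. Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[4] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12:768–793, 1984.

[5] J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 35:1317–1321, 1964.

[6] P. Diaconis and M. Shahshahani. Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM Journal on Mathematical Analysis*, 18:208–218, 1987.

[7] D. S. Felsenthal. A well-behaved index of a priori P-power for simple n-person games. *Homo Oeconomicus*, 33, 2016.

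[8] J. Freixas and D. Samaniego. On the Felsenthal power index. *Group Decision and Negotiation*, 32, 2023.

[9] G. H. Hardy and S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proceedings of the London Mathematical Society (2)*, 17:75–115, 1918.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[11] C. Jin, J. Park, and B. Saha. A nearly linear-time FPRAS for counting knapsack. arXiv:2612.19605, 2026.

[12] S. Kurz. Approximating power by weights. arXiv:1802.00497, 2018.

[13] S. Kurz, S. Napel, and A. Nohn. The nucleolus of large majority games. *Economics Letters*, 123:139–143, 2014.

[14] I. Lindner and M. Machover. L. S. Penrose's limit theorem: proof of some special cases. *Mathematical Social Sciences*, 47:37–49, 2004.

[15] A. Mascareñas-Pazos, S. Lorenzo-Freire, and J. M. Alonso-Meijide. Enriching the Felsenthal index with a priori unions for decision-making processes. arXiv:2507.01621, 2025.

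[16] A. Neyman. Renewal theory for sampling without replacement. *Annals of Probability*, 10:464–481, 1982.

[17] G. Owen. Values of games with a priori unions. In *Mathematical Economics and Game Theory*, pages 76–88. Springer, 1977.

[18] Y. Shmalo. Fourier entropy of threshold functions and their compositions. arXiv:2610.16069, 2026.

[19] A. M. Vershik. Statistical mechanics of combinatorial partitions, and their limit shapes. *Functional Analysis and Its Applications*, 30:90–105, 1996.
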